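\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\oB}{\overline{B}}

\DeclareMathOperator{\las}{las}

\begin{document}

\title[Finite convergence of the covering hierarchy]{A sum-of-squares
  proof of the finite convergence of the covering hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Riener, Rolfes, and Vallentin introduced a hierarchy of semidefinite
  programming bounds for the covering number of a compact metric
  space. Their main theorem says that it becomes exact after a number
  of steps given by a packing number.

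  We give a short, self-contained proof of this theorem. In place of a
  representation theorem for feasible solutions, it uses one
  polynomial identity on a finite set of integer points.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Consider a nonempty compact metric space $(X,d)$ and a radius $r > 0$.
To show that few balls of radius $r$ suffice to cover $X$, one exhibits
their centers. To show that many are needed, one has to exclude all
small configurations at once, and convex relaxations are a natural
tool for this.

We write $B(x,r)$ for the open and $\oB(x,r)$ for the closed ball
around $x$. A set $Y \subseteq X$ is a \emph{covering} if it meets
$\oB(z,r)$ for every $z \in X$. The least cardinality of a covering is
the \emph{covering number} $\Ncal(X,r)$.

\medskip

For $0/1$ programs, Lasserre \cite{Lasserre} constructed a sequence of
semidefinite relaxations which ends with the exact value, and Laurent
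\cite{Laurent} proved this exactness combinatorially. De Laat and
Vallentin \cite{LV} extended the method to packings in compact spaces.
Riener, Rolfes, and Vallentin \cite{RRV} then defined a hierarchy for
coverings. Their main result \cite[Theorem 4.2]{RRV} is that it
increases to $\Ncal(X,r)$ within $\alpha$ steps, where $\alpha$ is the
packing number of $X$ for an auxiliary radius $\varepsilon$.

Their proof has two stages. A Choquet-type theorem
\cite[Proposition 1]{LV} represents each feasible solution by a
probability measure on packings. Test functions built by
inclusion-exclusion then show that the support of this measure
consists of coverings.

\medskip

Our purpose is to show that both stages can be omitted. Put
$N = \Ncal(X,r)$. By compactness, some finite set $Z \subseteq X$
cannot be covered by fewer than $N$ balls. So for every finite
$R \subseteq X$,
\[
  |R| - N + N \cdot \bigl|\{z \in Z : R \cap \oB(z,r) = \emptyset\}\bigr|
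  \geq 0.
\]
We rewrite this inequality as a sum-of-squares identity and integrate
it against a feasible solution. The only result from measure theory
that we use is dominated convergence.

The identity also accounts for the precise number of steps. The proof
of \cite[Lemma 4.5]{RRV} applies localizing constraints of order
$\alpha$, whereas step $\alpha$ imposes only those of order
$\alpha - 1$. As written, it therefore gives exactness at step
$\alpha + 1$. For general $0/1$ programs the last order of the
localizing constraints cannot be spared; see Kurpisz, Lepp\"anen,
Mastrolilli \cite{KLM}. Our multipliers have degree $\alpha - 1$, so we
obtain the theorem as stated.

\medskip

Section~\ref{sec:finite} treats the finite situation and contains the
polynomial identity. Section~\ref{sec:packing} explains how to
substitute functions on packings into polynomials. In
Section~\ref{sec:covering} we recall the covering hierarchy and prove
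the main result, Theorem~\ref{thm:main}. Section~\ref{sec:dual}
collects some by-products.

\section{Sums of squares for $0/1$ covering programs}
\label{sec:finite}

A $0/1$ covering program, such as the dominating set problem, has the
form
\[
  N = \min\Big\{ \sum_{i=1}^n x_i \; : \; x \in \{0,1\}^n,\;
  \sum_{i \in E_z} x_i \geq 1 \; (z \in Z) \Big\},
\]
with finitely many nonempty sets $E_z \subseteq \{1, \ldots, n\}$. At
every $0/1$ vector the integers $s = \sum_i x_i$ and
$m_z = \sum_{i \in E_z} x_i$ satisfy the alternative
\begin{equation}
  \label{eq:alternative}
  s \geq N \qquad \text{or} \qquad m_z = 0 \; \text{ for some } z \in Z.
\end{equation}
This alternative is all one needs to derive $s \geq N$ from the
constraints $m_z \geq 1$ by means of squares.

\begin{lemma}
  \label{lem:identity}
  Let $\alpha$ and $N$ be positive integers and let $Z$ be a finite
  set. There are real polynomials $p$ and $q$, where $q$ is univariate
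  of degree $\alpha - 1$, such that
  \begin{equation}
    \label{eq:identity}
    s - N = p\bigl(s, (m_z)_{z \in Z}\bigr)^2
    + N \sum_{z \in Z} (m_z - 1)\, q(m_z)^2
  \end{equation}
  whenever $s$ and all $m_z$ lie in $\{0, \ldots, \alpha\}$ and
  satisfy \eqref{eq:alternative}.
\end{lemma}

\begin{proof}
  Take $q(m) = \prod_{j=2}^{\alpha} (1 - m/j)$. Then $(m-1)q(m)^2$
  equals $-1$ for $m = 0$ and vanishes for $m = 1, \ldots, \alpha$. At
  the points in question we get
  \[
    s - N - N \sum_{z \in Z} (m_z - 1)\, q(m_z)^2
    = s - N + N \cdot |\{z \in Z : m_z = 0\}|,
  \]
  which is nonnegative by \eqref{eq:alternative}. There are finitely
  many such points, so some polynomial $p$ interpolates the square
  roots of these values.
\end{proof}

Interpolation of square roots is a standard source of certificates on
finite sets; see Parrilo \cite{Parrilo}. Multipliers which are
univariate polynomials in a linear form appear in work on knapsack and
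set cover instances by Kurpisz, Potechin, Wirth \cite{KPW} and by
Kurpisz, Slot, Zaytsev \cite{KSZ}. What matters for us is that
\eqref{eq:identity} involves only the counts $s$ and $m_z$. It thus
remains meaningful when there is one $0/1$ variable for each point
of~$X$.

\section{Functions on geometric packings}
\label{sec:packing}

Fix $\varepsilon > 0$. In the \emph{packing graph} $P(X,\varepsilon)$,
distinct points $x, x' \in X$ are adjacent if $B(x,\varepsilon)$ and
$B(x',\varepsilon)$ intersect. Its independence number
$\alpha = \alpha(P(X,\varepsilon))$ is finite because $X$ is compact.
Let $I$ be the family of all independent sets. Let $I_t$ and $I_{=t}$
consist of those with at most $t$ and exactly $t$ elements, so that
$I_t = I$ for $t \geq \alpha$.

\subsection{The union product}

For $f, g \in \R^I$ and $R, S \in I$ put
\[
  (f * g)(S) = \sum_{J \cup J' = S} f(J)\, g(J'),
  \qquad
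  \widehat{f}(R) = \sum_{J \subseteq R} f(J).
\]
The product occurs in \cite[Remark 1]{LV}. The next lemma is well known.
It underlies Laurent's proof \cite{Laurent}, and in the theory of point
processes it is the basic property of the $K$-transform of Lenard and
of Kondratiev, Kuna \cite{KK}.

\begin{lemma}
  \label{lem:transform}
  The linear map $f \mapsto \widehat{f}$ is injective, and
  $\widehat{f * g} = \widehat{f} \, \widehat{g}$.
\end{lemma}

\begin{proof}
  If $R$ is inclusion-minimal with $f(R) \neq 0$, then
  $\widehat{f}(R) = f(R) \neq 0$. For any $R \in I$, both
  $\widehat{f * g}(R)$ and $\widehat{f}(R)\,\widehat{g}(R)$ are equal
  to $\sum_{J, J' \subseteq R} f(J)\, g(J')$.
\end{proof}

Hence $(\R^I, *)$ is a commutative, associative algebra. Its unit is
the indicator function $e$ of $\{\emptyset\}$. We write
$p[f_1, \ldots, f_k]$ for the value of a polynomial $p$ in this
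algebra. The transform of this element is
$p(\widehat{f}_1, \ldots, \widehat{f}_k)$.

Let $u$ be the indicator function of $I_{=1}$. For $z \in X$, let $b_z$
be the indicator function of $\{\{x\} : x \in \oB(z,r)\}$. Then
\begin{equation}
  \label{eq:counts}
  \widehat{e}(R) = 1, \qquad
  \widehat{u}(R) = |R|, \qquad
  \widehat{b}_z(R) = |R \cap \oB(z,r)|.
\end{equation}

\subsection{Continuous functions and their limits}

We give $I$ the topology of the Hausdorff distance, with $\emptyset$ as
an isolated point. It is compact, since each $I_{=k}$ is a continuous
image of a closed subset of $X^k$.

The following argument is as in Bekker, de Oliveira Filho
\cite[Section 3.1]{BO}. Suppose that $S_n \to S = \{x_1, \ldots, x_k\}$
in $I$. For large $n$, the set $S_n$ lies in the union of the disjoint
balls $B(x_i, \varepsilon)$ and meets each of them. It meets each only
once, because two points of $B(x_i,\varepsilon)$ are adjacent. So
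$S_n = \{x_{n,1}, \ldots, x_{n,k}\}$ with $x_{n,i} \to x_i$. It follows
that every $I_t$ is open and closed in $I$, and that
$S \mapsto \sum_{J \cup J' = S} K(J,J')$ is continuous for every
$K \in \Ccal(I \times I)$. In particular, $\Ccal(I)$ contains $e$ and
$u$ and is closed under $*$.

The functions $b_z$ need not be continuous. Let $\Fcal$ be the space of
pointwise limits of uniformly bounded sequences in $\Ccal(I)$. Its
elements are bounded Borel functions. It is closed under $*$, since
$(f*g)(S)$ is a sum of at most $3^\alpha$ products. It contains $b_z$,
which is the limit of the functions
$\{x\} \mapsto \exp(-n \, d(x, \oB(z,r)))$, extended by zero outside
$I_{=1}$. Thus every $*$-polynomial in $u$ and the $b_z$ belongs
to~$\Fcal$.

\section{Convergence of the SDP hierarchy for geometric coverings}
\label{sec:covering}

As in \cite{RRV}, we assume from now on that $\varepsilon$ is so small
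that some covering $Y$ with $|Y| = \Ncal(X,r)$ belongs to $I$.

Let $\Ccal(I_t \times I_t)_{\succeq 0}$ be the cone of continuous
symmetric kernels on $I_t$ all of whose finite principal submatrices
are positive semidefinite. We extend such a kernel $K$ by zero to
$I \times I$, where it remains continuous and positive semidefinite.
The moment and localizing operators of \cite{RRV} are
\[
  A_t K(S) = \sum_{J \cup J' = S} K(J,J'),
  \qquad
  B^z_t K(S) = \sum_{\substack{x \in \oB(z,r),\; J, J' \in I_t\\
      \{x\} \cup J \cup J' = S}} K(J,J') \; - \; A_t K(S).
\]
Grouping the terms by the value of $J \cup J'$ gives
\begin{equation}
  \label{eq:localizing}
  B^z_t K = (b_z - e) * A_t K.
\end{equation}
So $A_t K$ and $B^z_t K$ lie in $\Fcal$. They vanish outside $I_{2t}$
and $I_{2t+1}$, respectively.

We denote the cone of nonnegative Radon measures on $I_{2t}$ by
$\Mcal(I_{2t})_{\geq 0}$, and we write
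$\langle f, \lambda \rangle = \int f \, d\lambda$.

\begin{definition}[{\cite[Definition 4.1]{RRV}}]
  For an integer $t \geq 1$, step $t$ of the \emph{covering hierarchy}
  is
  \[
    \begin{split}
      \las^\gamma_t = \inf\Big\{ \lambda(I_{=1}) \; : \;
      & \lambda \in \Mcal(I_{2t})_{\geq 0}, \;
      \lambda(\{\emptyset\}) = 1,\\
      & \langle A_t K, \lambda \rangle \geq 0 \quad
      (K \in \Ccal(I_t \times I_t)_{\succeq 0}),\\
      & \langle B^z_{t-1} K, \lambda \rangle \geq 0 \quad
      (z \in X, \; K \in \Ccal(I_{t-1} \times I_{t-1})_{\succeq 0})
      \Big\}.
    \end{split}
  \]
\end{definition}

In \cite{RRV} this number is called $\las^\gamma_t(C(X,r))$, after the
covering graph $C(X,r)$. Our last two lines spell out the conditions,
stated there with adjoints, that $A_t^* \lambda$ and
$(B^z_{t-1})^* \lambda$ lie in the duals of the respective cones of
kernels.

\begin{theorem}[{Riener, Rolfes, Vallentin \cite[Theorem 4.2]{RRV}}]
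  \label{thm:main}
  With $\alpha = \alpha(P(X,\varepsilon))$ we have
  \[
    \las^\gamma_1 \leq \las^\gamma_2 \leq \ldots \leq
    \las^\gamma_\alpha = \las^\gamma_{\alpha+1} = \ldots = \Ncal(X,r).
  \]
\end{theorem}

The theorem is the combination of the next three lemmas. The first two
are routine and use the same constructions as \cite{RRV}.

\medskip

An optimal covering yields a feasible solution of each step.

\begin{lemma}
  We have $\las^\gamma_t \leq \Ncal(X,r)$ for all $t \geq 1$.
\end{lemma}

\begin{proof}
  Let $\lambda$ be the sum of the Dirac measures $\delta_S$ over all
  $S \subseteq Y$ with $|S| \leq 2t$. Then
  $\lambda(\{\emptyset\}) = 1$ and $\lambda(I_{=1}) = |Y|$. Moreover
  $\langle f, \lambda \rangle = \widehat{f}(Y)$ whenever $f$ vanishes
  outside $I_{2t}$. The remaining constraints hold because, for $K$ in
  the respective cone,
  \begin{align*}
    \langle A_t K, \lambda \rangle
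    & = \sum_{J, J' \subseteq Y} K(J,J') \geq 0,\\
    \langle B^z_{t-1} K, \lambda \rangle
    & = \bigl(|Y \cap \oB(z,r)| - 1\bigr)
      \sum_{J, J' \subseteq Y} K(J,J') \geq 0.
  \end{align*}
  The second line uses \eqref{eq:localizing},
  Lemma~\ref{lem:transform}, and \eqref{eq:counts}.
\end{proof}

Each step contains the constraints of the previous one.

\begin{lemma}
  We have $\las^\gamma_t \leq \las^\gamma_{t+1}$ for all $t \geq 1$.
\end{lemma}

\begin{proof}
  By extension of $K$ by zero, the test functions $A_t K$ and
  $B^z_{t-1} K$ of step $t$ are also test functions of step $t+1$. They
  vanish outside $I_{2t}$. So restriction to $I_{2t}$ takes feasible
  solutions of step $t+1$ to feasible solutions of step $t$, and it
  preserves $\lambda(I_{=1})$.
\end{proof}

Exactness comes from the identity of Section~\ref{sec:finite}.

\begin{lemma}
  \label{lem:exact}
  We have $\las^\gamma_\alpha \geq \Ncal(X,r)$.
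\end{lemma}

\begin{proof}
  Put $N = \Ncal(X,r)$. We first choose a finite nonempty set
  $Z \subseteq X$ such that every set of fewer than $N$ points of $X$
  misses $\oB(z,r)$ for some $z \in Z$.\footnote{A similar reduction of
    covering numbers to finite sets appears in Cieliebak, Cieliebak
    \cite[Lemma 2.5]{CC}.} If $N = 1$, any single point will do. If
  $N \geq 2$, the open sets $(X \setminus \oB(z,r))^{N-1}$, with
  $z \in X$, cover the compact space $X^{N-1}$ by the definition of
  $N$. A finite subcover gives $Z$.

  Take $p$ and $q$ from Lemma~\ref{lem:identity} and define
  \[
    f = p[u, (b_z)_{z \in Z}] \in \Fcal, \qquad g_z = q[b_z] \in \Fcal.
  \]
  The $k$-th $*$-power of $b_z$ vanishes outside $I_k$, so $g_z$
  vanishes outside $I_{\alpha-1}$. We have
  \begin{equation}
    \label{eq:certificate}
    u - N e = f * f + N \sum_{z \in Z} (b_z - e) * g_z * g_z.
  \end{equation}
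  Indeed, by Lemma~\ref{lem:transform} it suffices to compare the
  transforms at each $R \in I$. By \eqref{eq:counts} they are the two
  sides of \eqref{eq:identity} for $s = |R|$ and
  $m_z = |R \cap \oB(z,r)|$. These numbers lie in
  $\{0, \ldots, \alpha\}$, and they satisfy \eqref{eq:alternative} by
  the choice of $Z$.

  Now let $\lambda$ be feasible for step $\alpha$. It is a measure on
  $I_{2\alpha} = I_\alpha = I$. Choose uniformly bounded sequences of
  continuous functions with $f_n \to f$ and $g_{z,n} \to g_z$
  pointwise. After multiplying by the indicator function of
  $I_{\alpha-1}$, which is continuous, we may assume that $g_{z,n}$
  vanishes outside $I_{\alpha-1}$. By \eqref{eq:localizing}, the
  constraints for the kernels $f_n(J) f_n(J')$ and
  $g_{z,n}(J) g_{z,n}(J')$ read
  \[
    \langle f_n * f_n, \lambda \rangle \geq 0, \qquad
    \langle (b_z - e) * g_{z,n} * g_{z,n}, \lambda \rangle \geq 0.
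  \]
  By dominated convergence, every term on the right of
  \eqref{eq:certificate} has a nonnegative integral. Therefore
  \[
    \lambda(I_{=1}) - N = \langle u - Ne, \lambda \rangle \geq 0.
    \qedhere
  \]
\end{proof}

\section{The dual certificate}
\label{sec:dual}

Identity \eqref{eq:certificate} acts as an optimal dual solution made
of kernels of rank at most one, although these kernels need not be
continuous. It shows which constraints are responsible for exactness.
The nonnegativity of $\lambda$ was never used, and the localizing
constraints were used only at the finitely many points of $Z$. Their
order can also be lowered. If no closed ball of radius $r$ contains more
than $\beta$ points of an independent set, then the product defining
$q$ can stop at $j = \beta$. Together with the moment constraint of
order $\alpha$, localizing constraints of order $\beta - 1$ then
suffice.

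\medskip

For packings the certificate is a single square. Choose a polynomial
$p$ with $p(k)^2 = \alpha - k$ for $k = 0, \ldots, \alpha$. Then $p[u]$
is continuous, and $\alpha e - u = p[u] * p[u]$ by
Lemma~\ref{lem:transform}. Hence $\lambda(\{\emptyset\}) = 1$ and the
moment constraint of order $\alpha$ imply
$\lambda(I_{=1}) \leq \alpha$. For the graphs $P(X,\varepsilon)$ this
recovers the exactness of the packing hierarchy \cite[Theorem 2]{LV},
again without a representing measure.

\begin{thebibliography}{99}

\bibitem{BO}
A.J.F. Bekker, F.M. de Oliveira Filho,
\emph{On the convergence of the $k$-point bound for topological packing
  graphs}, arXiv:2306.02725.

\bibitem{CC}
K. Cieliebak, M. Cieliebak,
\emph{Covering numbers of metric spaces}, arXiv:2611.15599.

\bibitem{KK}
Yu.G. Kondratiev, T. Kuna,
\emph{Harmonic analysis on configuration space I. General theory},
Infin. Dimens. Anal. Quantum Probab. Relat. Top. 5 (2002), 201--233.

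\bibitem{KLM}
A. Kurpisz, S. Lepp\"anen, M. Mastrolilli,
\emph{On the hardest problem formulations for the $0/1$ Lasserre
  hierarchy}, arXiv:1510.01891.

\bibitem{KPW}
A. Kurpisz, A. Potechin, E.S. Wirth,
\emph{SoS certification for symmetric quadratic functions and its
  connection to constrained Boolean hypercube optimization},
arXiv:2107.04100.

\bibitem{KSZ}
A. Kurpisz, L. Slot, M. Zaytsev,
\emph{On the distribution of unweighted minimum knapsack instances with
  large SOS rank}, arXiv:2605.00594.

\bibitem{LV}
D. de Laat, F. Vallentin,
\emph{A semidefinite programming hierarchy for packing problems in
  discrete geometry}, Math. Program. Ser. B 151 (2015), 529--553.

\bibitem{Lasserre}
J.B. Lasserre,
\emph{An explicit equivalent positive semidefinite program for
  nonlinear $0$-$1$ programs}, SIAM J. Optim. 12 (2002), 756--769.

\bibitem{Laurent}
M. Laurent,
\emph{A comparison of the Sherali-Adams, Lov\'asz-Schrijver, and
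  Lasserre relaxations for $0$-$1$ programming},
Math. Oper. Res. 28 (2003), 470--496.

\bibitem{Parrilo}
P.A. Parrilo,
\emph{An explicit construction of distinguished representations of
  polynomials nonnegative over finite sets},
IfA Technical Report AUT02-02, ETH Z\"urich, 2002.

\bibitem{RRV}
C. Riener, J. Rolfes, F. Vallentin,
\emph{A semidefinite programming hierarchy for covering problems in
  discrete geometry}, arXiv:2312.11267, version dated May 2, 2025.

\end{thebibliography}

\end{document}
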